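# The Price of Adaptive Action Sets in Probabilistic Maximum Coverage Bandits with Independent Edges

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the dynamic Probabilistic Maximum Coverage (PMC) bandit, a learner covers $d$ targets with at most $K$ of $n$ sources, and the eligible selections change over time. Known variance-aware algorithms have regret $\tilde O(\sqrt{dmT})$, where $m=nd$, but the matching lower bound relies on dependent edges. We determine how far this guarantee can be improved when the edges are independent and each round offers an arbitrary list of at most $A\ge2$ actions. Suppose that the lists may depend on past feedback. Under semi-bandit feedback and for every $T\ge m$, the minimax regret against the best eligible action is then**

$$\tilde\Theta\Big(\sqrt{mT\,\min\{K,\ d,\ \sqrt{Ad}\}}\Big).$$

**For lists fixed in advance, it is $\sqrt{mT}$ up to logarithms of $A$ and $T$. Adaptivity therefore costs a factor of about $d^{1/4}$ with only two actions per round, provided that $K\ge\sqrt d$. When $K,A\ge d$, the known guarantee is optimal up to logarithms even though all arms are independent. The $\sqrt{Ad}$ term is attained by a new algorithm that audits its past predictions on later samples. We also determine the rate under probabilistic feedback and, for $T\ge mQ$, when the lists are planned in $Q$ stages.**

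***Index Terms*—Probabilistic maximum coverage, combinatorial bandit, dynamic action set, minimax lower bound**

## I. Introduction

The probabilistic maximum coverage (PMC) problem is posed on a bipartite graph with sources $L$ and targets $V$. A selected source $u$ covers a target $v$ with probability $\mu_{uv}$, and a covered target is worth $w_v$. The task is to pick at most $K$ sources of large total coverage. In content delivery, for example, the sources are mirror servers and the targets are users. If the probabilities must be learned from repeated selections, we obtain the PMC bandit [2]. We write $n=|L|$, $d=|V|$ and $m=nd$.

### A. Dynamic Action Sets and Independent Arms

Dai et al. [1] introduced a dynamic PMC bandit with general feedback (PMC-G), in which only a family $\mathcal S_t$ of selections is eligible in round $t$. Their algorithms VACUCB and ABCUCB both have distribution-independent bounds with leading term $\tilde O(\sqrt{dmT})$. Merlis and Mannor [3], [4] prove a lower bound of this order. Their construction repeats the same outcomes across targets, however, while the edges in [1] are independent. It therefore leaves open what is achievable in that model.

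There is reason to expect a large improvement. With independent edges and known weights, the reward of an action has standard deviation $O(\sqrt d)$ rather than $O(d)$. Moreover, the confidence radius of ABCUCB involves $\log|\mathcal S_t|$, which suggests that short lists of eligible actions should be easy. For lists fixed in advance this is correct, and a factor of about $\sqrt d$ can be saved.

In a network, though, eligibility may react to earlier outcomes, as when server availability depends on load. The eligible actions can then line up with the learner's estimation errors. Each such list also tells the learner where to look for those errors, so it is unclear how much lasting harm it can do. We quantify that harm up to logarithmic factors.

### B. Our Contributions

All results concern independent edges, horizons $T\ge m$, and regret against the best eligible action. At most $A\ge2$ actions are eligible in each round. Let

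$$\kappa=\min\{K,\ d,\ \sqrt{Ad}\}.$$

**(1) Lower Bound:** If action sets may depend on past feedback, every algorithm has regret $\Omega(\sqrt{\kappa mT})$ on some instance in which all arms are independent (Theorem 1). This holds for all $n\ge2$, $d\ge 1$ and $K\le n$.

**(2) Algorithm Design:** We propose AuditCUCB, which tests the direction of each played action on samples collected from that point on (Theorem 2). Together with a simple union-bound algorithm, it matches the lower bound within $O(\log^2T)$ under semi-bandit feedback.

**(3) Extensions:** Under probabilistic feedback with possibly dependent node outcomes, the minimax rate is $\sqrt{\kappa mT}+d\sqrt T$. If the action sets are planned in $Q$ known stages and $T\ge mQ$, then $\kappa$ becomes $\min\{Q,\kappa\}$. Both statements hold up to logarithms (Corollary 1).

TABLE I: Semi-bandit regret for $K\ge d$ and $T\ge m$, without logarithms.

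| | $A=2$ | $A=d$ |
|---|---|---|
| Upper bound of [1] | $d^{1/2}\sqrt{mT}$ | $d^{1/2}\sqrt{mT}$ |
| Minimax, lists fixed in advance | $\sqrt{mT}$ | $\sqrt{mT}$ |
| Minimax, adaptive lists | $d^{1/4}\sqrt{mT}$ | $d^{1/2}\sqrt{mT}$ |

## II. System Model

Fix integers $n\ge2$, $d\ge1$, $1\le K\le n$, $A\ge2$ and $T\ge m$, all known to the learner. In each round, every pair $(u,v)\in L\times V$ has a Bernoulli outcome with unknown mean $\mu_{uv}\in[0,1]$. As in [1], these edge outcomes are independent of one another and of the node outcomes. Rounds are i.i.d.

An *action* is a nonempty set $S\subseteq L$ with $|S|\le K$. Its expected reward is

$$r(S)=\sum_{v\in V}w_v\,p_v(S;\mu),\qquad p_v(S;\mu)=1-\prod_{u\in S}(1-\mu_{uv}).$$

In round $t$ the learner receives a nonempty family $\mathcal S_t$ of at most $A$ actions. It plays some $S_t\in\mathcal S_t$ and sees the outcomes of all edges leaving $S_t$. We consider two of the feedback models in [1].

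**Semi-Bandit Feedback:** The weights $w_v\in[0,1]$ are known.

**Probabilistic Feedback:** Each $w_v$ is the unknown mean of a Bernoulli node outcome, which is seen only when $v$ is covered. Outcomes of different nodes may be dependent.

An instance consists of an outcome distribution and a rule that generates the action sets.

**Adaptive Rules:** The family $\mathcal S_t$ may depend on the distribution, on all earlier action sets, actions and feedback, and on private randomness. It may not depend on current or future outcomes.

**$Q$-Stage Rules:** The horizon is divided into at most $Q$ intervals, which are fixed in advance and known to the learner. At the start of each interval, the rule fixes all action sets of that interval using the information above. The case $Q=1$ is called *oblivious*, and $Q=T$ gives all adaptive rules.

The regret is

$$Reg(T)=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S_t}r(S)-r(S_t)\Big).\tag{1}$$

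The *minimax regret* is the infimum over algorithms of the supremum of (1) over instances.

The analysis in [1] is organized around an $(\alpha,\beta)$-approximation oracle, instantiated there with $\alpha=1-1/e$. On a list of $A$ actions, enumeration is an exact oracle, so we take $\alpha=\beta=1$. This is also the benchmark of the lower bound [4] with which [1] compares its result. Our upper bounds carry over to $(1-1/e)$-approximate regret, while our lower bounds concern (1) only.

## III. Algorithm Design

Put $\ell=\ln(6T^4)$. Let $N_u$ be the number of earlier selections of source $u$, and let $X_{u,s}\in\{0,1\}^d$ be its outcome vector at its $s$-th selection.

Both algorithms treat the node weights by standard optimism. Under semi-bandit feedback, set $\bar w_{t,v}=w_v$. Otherwise, let $C_v$ be the number of observed outcomes of node $v$ and $\hat w_v$ their mean. Set $\bar w_{t,v}=\min\{1,\hat w_v+\sqrt{\ell/(2C_v)}\}$, or $1$ if $C_v=0$.

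### A. Auditing Algorithm (AuditCUCB)

An adaptive rule can correlate an action with past samples, but not with samples drawn once the action has been chosen. AuditCUCB uses the later samples to check and correct its estimate. Let $\lambda=\min\{d,\sqrt{Ad}\}$.

**Epochs.** Let $M_u$ be the largest power of two not exceeding $N_u$. Thus *epoch $M$* of source $u$ consists of its selections $M+1,\dots,2M$. Let $\hat\mu_u$ be the mean of its first $M_u$ samples. Define variance proxies and two dual norms by

$$\nu_{uv}=\hat\mu_{uv}+\frac{\ell}{M_u},\qquad \|g\|_u^2=\sum_v\nu_{uv}g_v^2,\qquad \|x\|_{u,*}^2=\sum_v\frac{x_v^2}{\nu_{uv}}.$$

These quantities are constant within an epoch.

**Audits.** At its $s$-th selection, in epoch $M$, source $u$ records a direction $g_{u,s}\in[0,1]^d$ before $X_{u,s}$ is seen. Put $\tau=\lceil M/\lambda\rceil$, and let $\bar X_{u,s}$ be the mean of $X_{u,s},\dots,X_{u,s+\tau-1}$. Once these samples have arrived, the audit is *complete*. It imposes the following constraint on $x\in\mathbb R^d$:

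$$|\langle g_{u,s},x-\bar X_{u,s}\rangle|\le3\|g_{u,s}\|_u\sqrt{\ell/\tau}+\ell/\tau.\tag{2}$$

The *corrected estimate* $\tilde\mu_u$ is the point nearest to $\hat\mu_u$ in $\|\cdot\|_{u,*}$ that satisfies all complete audits of the current epoch. If no such point exists, set $\tilde\mu_u=\hat\mu_u$.

**Index.** For an action $S$, let $\omega(S)=\sum_{u\in S}\ell/M_u$, with $\omega(S)=\infty$ if some source in $S$ has no samples. When $\omega(S)\le1$, define

$$g_u(S)=\Big(\bar w_{t,v}\prod_{u'\in S\setminus\{u\}}(1-\hat\mu_{u'v})\Big)_{v\in V}.$$

Let $\hat r_t(S)$ be the value

$$\sum_v\bar w_{t,v}\,p_v(S;\hat\mu)+\sum_{u\in S}\langle g_u(S),\tilde\mu_u-\hat\mu_u\rangle$$

clipped to $[0,d]$. The index is $U_t(S)=\hat r_t(S)+\rho_t(S)$, where

$$\rho_t(S)=9\sqrt{d\lambda\,\omega(S)}+60\,d\sqrt\lambda\,\omega(S).\tag{3}$$

When $A<d$, this bonus need not cover the error of every eligible action. We handle the excess by inverse gap weighting [6], [7].

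> **Algorithm 1** AuditCUCB
>
> Set $\gamma=\sqrt{AT\lambda/n}\,/(d\ell)$. In each round $t$:
>
> 1. If some $S\in\mathcal S_t$ has $\omega(S)>1$, play it and record the direction $0$ for its sources. Call this round *forced*, and go to step 5.
> 2. Find $\hat S\in\arg\max_{S\in\mathcal S_t}U_t(S)$, and put $\Gamma(S)=U_t(\hat S)-U_t(S)$.
> 3. If $A\ge d$, play $\hat S$. Otherwise play each $S\ne\hat S$ with probability $1/(A+\gamma\Gamma(S))$, and $\hat S$ with the remaining probability.
> 4. Record the direction $g_u(S_t)$ for each $u\in S_t$.
> 5. Observe the feedback and update all estimates.

A round needs $O(AKd)$ arithmetic operations for the indices. It also solves at most $K$ convex quadratic programs, each with $d$ variables and at most $2T$ constraints.

### B. Union-Bound Algorithm (ReplayCUCB)

The second algorithm is a routine baseline for cases where few distinct actions can appear. Let $N(S)=\min_{u\in S}N_u$, and replay the stored samples in parallel:

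$$\hat p_v(S)=\frac1{N(S)}\sum_{s=1}^{N(S)}\max_{u\in S}(X_{u,s})_v .$$

> **Algorithm 2** ReplayCUCB with parameter $\Lambda$
>
> In each round $t$, play an action in $\mathcal S_t$ that maximizes
> $$\sum_v\bar w_{t,v}\,\hat p_v(S)+\sqrt{d(\Lambda+\ell)/N(S)},$$
> where the index is $+\infty$ if $N(S)=0$.

A *restart* discards the edge samples and keeps the node samples.

## IV. Performance Analysis

This section states the results and explains the arguments. Complete proofs are in the Appendix.

### A. Analysis Preliminaries

We use the usual stack representation [18]. Each source has an infinite i.i.d. sequence $X_{u,1},X_{u,2},\dots$, and a selection reveals its next entry. Constraint (2) is then defined even for an audit that is never completed. Put

$$\bar r_t(S)=\sum_v\bar w_{t,v}\,p_v(S;\mu),\qquad D_t=\sum_v|\bar w_{t,v}-w_v|\,p_v(S_t;\mu).$$

**Definition 1** (Good Events). *Let $\mathcal N_0$ be the event that $0\le\bar w_{t,v}-w_v\le\sqrt{2\ell/\max\{1,C_v\}}$ for all $v$ in all rounds. For Algorithm 1, let $\mathcal N_1$ be the event that, for each source $u$ and each epoch $M$, the vector $\mu_u$ satisfies every constraint (2) and*

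$$|\hat\mu_{uv}-\mu_{uv}|\le4\sqrt{\nu_{uv}\ell/M}\quad\text{for all }v.\tag{4}$$

**Lemma 1.** *We have $\Pr[\neg\mathcal N_0]\le1/(3T^2)$ and $\Pr[\neg\mathcal N_1]\le2/(3T^2)$. Under semi-bandit feedback $D_t=0$. Under probabilistic feedback, $\mathbb E\sum_tD_t=O(d\sqrt{T\ell})$.*

### B. Lower Bound

*1) Main Result:*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $d\ge1$, $1\le K\le n$, $A\ge2$, $Q\ge1$ and $T\ge m$, every algorithm has*

$$Reg(T)\ge c\sqrt{mT\,\min\{Q,\ K,\ d,\ \sqrt{Ad}\}}$$

*on some instance with independent edges, all node outcomes equal to $1$, and a $Q$-stage rule.*

*2) Proof Analysis:* The following outline ignores constants. Each source receives about $N=T/n$ samples. Its estimation error has $d$ orthogonal components, each of size $N^{-1/2}$.

The rule pairs a source with $k$ deterministic *masks*, which cover some targets and thereby decide which errors matter. It chooses the masks so that $k$ error components add up. This gives the action a hidden advantage of $\sqrt{dk/N}$. The rule offers this action among $A-1$ decoys whose masks have the same distribution.

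Testing one candidate takes $N/k$ new samples, so the advantage stays hidden for $AN/k$ rounds. The $k$ components are then spent, and each source can be used in this way $d/k$ times. The rule can fill the horizon if

$$\frac{nd}{k}\cdot\frac{AN}{k}\ge nN,$$

that is, if $k\le\sqrt{Ad}$. The resulting regret is $T\sqrt{dk/N}=\sqrt{kmT}$.

Appendix C makes this precise with two devices. It embeds the Bernoulli feedback in a Gaussian experiment, which keeps the unused error components exactly independent. It also uses four targets per coordinate, which lets $O(k)$ masks generate all the required directions.

*3) Discussions:* For $K,A,Q\ge d$, the bound is $\Omega(\sqrt{dmT})$. In this regime the distribution-independent rate of [1] cannot be improved by more than logarithms, even with independent arms. The construction needs only $k$ stages, and its means never change. We have not optimized the constants.

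### C. Performance Guarantee of AuditCUCB

*1) Main Result:*

**Theorem 2.** *Let $T\ge m$ and $\lambda=\min\{d,\sqrt{Ad}\}$. For independent edges, semi-bandit feedback and any adaptive rule, Algorithm 1 has*

$$Reg(T)=O\big(\sqrt{\lambda mT}\log T+\sqrt\lambda\,m\log^2T\big).$$

*Under probabilistic feedback, the bound holds with an additional term $O(d\sqrt{T\log T})$.*

*2) Proof Analysis:* We first reduce the nonlinear reward to one linear function per source.

**Lemma 2** (Variance-Aware Linearization). *On $\mathcal N_1$, every action with $\omega(S)\le1$ satisfies $\sum_{u\in S}\|g_u(S)\|_u^2\le2d$ and*

$$|\hat r_t(S)-\bar r_t(S)|\le\sum_{u\in S}|\langle g_u(S),\tilde\mu_u-\mu_u\rangle|+52\,d\,\omega(S).$$

A large error in a played direction forces the corrected estimate to move when the audit completes. The squared lengths of these moves have a bounded sum, which gives the key lemma.

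**Lemma 3** (Audit Budget). *On $\mathcal N_1$, for each source $u$ and epoch $M$ there are numbers $\xi_{u,s}\ge0$, indexed by the selections in that epoch, with $\sum_s\xi_{u,s}^2\le32d\ell/\lambda$ and the following property. The estimate $\tilde\mu_u$ used at selection $s$ satisfies*

$$|\langle g_{u,s},\tilde\mu_u-\mu_u\rangle|\le\|g_{u,s}\|_u\Big(6\sqrt{\frac{\lambda\ell}M}+\xi_{u,s}\Big)+\frac{6d\sqrt\lambda\,\ell}{M}.$$

The bonus (3) covers every term except those involving $\xi_{u,s}$, at a total cost of $\tilde O(\sqrt{\lambda mT})$. Inverse gap weighting pays $\tilde O(\sqrt{mT\cdot Ad/\lambda})$ for the remaining terms. The two costs balance at $\lambda=\sqrt{Ad}$.

*3) Discussions:* Under semi-bandit feedback with $A<d$, Theorem 2 improves the rate of [1] by a factor of $(d/A)^{1/4}$, up to logarithms. It involves neither a minimum triggering probability nor a sub-Gaussian coefficient.

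### D. Minimax Regret

*1) Main Results:* Algorithm 2 covers small $K$ and small $Q$.

**Proposition 1.** *For independent edges, semi-bandit feedback and $T\ge m$, Algorithm 2 has the following guarantees.*

1. *With $\Lambda=K\ln n$, its regret under any adaptive rule is $O(\sqrt{KmT\log T}+m\log T)$.*
2. *With $\Lambda=\ln(AT)$ and a restart at each stage, its regret under any $Q$-stage rule is $O(\sqrt{QmT\log(AT)}+Qm\log T)$.*

*Probabilistic feedback adds $O(d\sqrt{T\log T})$ to both bounds.*

**Corollary 1.** *In the model of Section II, let $B=\sqrt{\kappa mT}$ under semi-bandit feedback and $B=\sqrt{\kappa mT}+d\sqrt T$ under probabilistic feedback. The minimax regret over adaptive rules lies between $\Omega(B)$ and $O(B\log^2T)$.*

*If $T\ge mQ$, the same statement holds over $Q$-stage rules, with $\min\{Q,\kappa\}$ in place of $\kappa$ and $\log^2(AT)$ in place of $\log^2T$.*

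*2) Discussions:* Consider semi-bandit feedback, and ignore logarithms.

- With two actions per round, the oblivious rate does not depend on $K$. The adaptive rate grows as $\sqrt K$ until $K$ reaches $\sqrt d$.
- For $K\ge d$, an adaptive rule forces regret $\sqrt{dmT}$ with $d$ actions per round. By Proposition 1, an oblivious rule needs $\log A=\tilde\Omega(d)$ to do the same.
- For $Q\le\kappa$ and $T\ge mQ$, discarding all edge samples at every stage is minimax optimal, although the distribution is stationary.

## V. Applications for PMC-G

We relate the results to the three applications of [1]. The statements are worst-case bounds, and we report no experiments.

### A. Mobile Crowdsensing

An organizer recruits one of $A$ eligible teams to cover $d$ locations and receives semi-bandit feedback. Suppose that the eligible teams are replanned at $Q$ known times in light of earlier uploads. For $T\ge mQ$, this replanning raises the minimax regret by a factor of $\sqrt{\min\{Q,\kappa\}}$, up to logarithms.

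### B. Online Content Delivery

A provider selects a server configuration and observes consumption only after a successful delivery. The minimax rate is $\sqrt{\kappa mT}+d\sqrt T$. Unknown and correlated consumption thus leaves the rate unchanged whenever $d\le n\kappa$.

### C. Dynamic Channel Allocation

Cascading feedback hides some outcomes of the selected arms. Our algorithms need the full outcome vector of each selected source, so our characterization does not cover this application.

## VI. Related Work

The PMC bandit was introduced in [2]. Variance-aware analyses [3], [9] removed the polynomial dependence on $K$, and [1] extended them to dynamic action sets. Our treatment of node weights follows the triggering-probability arguments of [8], [1]. The norm bound in Lemma 2 is a form of the Gini-weighted smoothness of [3]. The benefit of independent arms in semi-bandits is studied in [10], [11], [9], and changing action sets in [12]. The PMC lower bounds of [3], [4] use fixed action sets and outcomes that are dependent across targets.

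The closest work on adaptivity is by Jin [5], whose notion of an adaptive rule agrees with ours. For linear bandits with scalar feedback in dimension $D$, with $D$ actions per round and $T\ge D^2$, that paper proves regret $\Omega(D^{3/4}\sqrt T)$ for adaptive sets, against $\tilde O(\sqrt{DT})$ for oblivious ones. It also gives a finer dependence on the number of actions. A fourth-root price of adaptivity thus already appears there. In that model, two actions cause no polynomial gap, because inverse gap weighting achieves $\tilde O(\sqrt{ADT})$ [7]. In ours, the learner sees every edge of each selected source, and the gap is polynomial even for $A=2$.

The risk of reusing samples for adaptively chosen queries is the subject of adaptive data analysis [13], including its extension to growing data [14]. The analyst there sees only released answers, whereas our rule sees the samples. Correcting a hypothesis when a query exposes an error, and bounding the corrections by a potential, goes back at least to private multiplicative weights [15]. The telescoping step in Lemma 3 was suggested by the covariance-reduction argument of stochastic localization [16].

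## VII. Conclusion

For independent edges and $T\ge m$, we determined the minimax regret of the dynamic PMC bandit up to logarithms, under both semi-bandit and probabilistic feedback. With adaptive lists and semi-bandit feedback, the rate $\sqrt{dmT}$ can be improved by a factor of $\sqrt{d/\kappa}$ and no further. Our lower bound uses arbitrary lists and a rule that sees past outcomes. It remains open to find the rate when the rule sees only past actions, or when it may only switch individual sources on and off.

## Appendix

### A. Standard Facts

We use the following inequalities [17]. Let $Y$ be a sum of $N$ independent variables with values in $[0,1]$, and let $x>0$.

- **Hoeffding:** $\Pr[|Y-\mathbb EY|>x]\le2e^{-2x^2/N}$.
- **Bernstein:** $\Pr[|Y-\mathbb EY|>\sqrt{2x\operatorname{Var}Y}+2x/3]\le2e^{-x}$.

We also use **Pinsker's inequality**, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

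Finally, if $x$ is the projection of $z$ onto a closed convex set in a Euclidean norm, then every $y$ in that set satisfies

$$\|y-x\|^2+\|x-z\|^2\le\|y-z\|^2.\tag{5}$$

### B. Proof of Lemma 1

Note that $2T^2e^{-\ell}=1/(3T^2)$ and $n,d\le m\le T$.

**Nodes.** Given the past, the outcome of node $v$ is independent of whether $v$ is covered. Its observed outcomes therefore form an initial segment of an i.i.d. sequence. Hoeffding's inequality and a union bound over $v$ and $C_v$ give the bound on $\Pr[\neg\mathcal N_0]$.

Since $p_v(S_t;\mu)$ is the conditional probability that $C_v$ increases in round $t$,

$$\mathbb E\sum_tp_v(S_t;\mu)\sqrt{\frac{2\ell}{\max\{1,C_v\}}}\le\sqrt{2\ell}\,(1+2\sqrt T).$$

Summing over $v$ and adding $dT\Pr[\neg\mathcal N_0]\le1$ bounds $\mathbb E\sum_tD_t$.

**Edges.** By Bernstein's inequality, except with probability $2mTe^{-\ell}$, all edges and epochs satisfy

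$$|\hat\mu_{uv}-\mu_{uv}|\le\sqrt{2\mu_{uv}\ell/M}+2\ell/(3M).$$

Using $\sqrt{2\mu_{uv}\ell/M}\le\mu_{uv}/2+\ell/M$, we obtain $\mu_{uv}\le4\nu_{uv}$. Since also $\ell/M\le\nu_{uv}$, inequality (4) follows.

**Audits.** Fix $u$ and $2\le s\le T$. This determines $M$ and $\tau$. Set $g_{u,s}=0$ if the $s$-th selection never occurs. The direction $g=g_{u,s}$ is determined before $X_{u,s}$ is revealed, so it is independent of $(X_{u,s'})_{s'\ge s}$. Conditionally on $g$, Bernstein's inequality applies to the $\tau d$ independent terms of the audit. Except with probability $2e^{-\ell}$,

$$|\langle g,\bar X_{u,s}-\mu_u\rangle|\le\sqrt{\frac{2\ell}\tau\sum_vg_v^2\mu_{uv}}+\frac{2\ell}{3\tau}.$$

Together with $\mu_{uv}\le4\nu_{uv}$, this shows that $\mu_u$ satisfies (2). A union bound over at most $nT$ pairs $(u,s)$ completes the proof. ∎

### C. Proof of Theorem 1

We bound the regret averaged over a prior, so we may assume that the learner is deterministic. Let $\kappa'=\min\{Q,\kappa\}$. Symbols introduced in this subsection are local to it.

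**Step 0: Bounded $\kappa'$.** Form $\lfloor n/2\rfloor$ disjoint pairs of sources. Offer each pair, as two singleton actions, for $N_0=\lfloor T/n\rfloor$ consecutive rounds. Offer a single action in the remaining rounds.

Independently in each pair, give a uniformly random member all edge means $1/2+\delta$ and the other member $1/2-\delta$, where $\delta=1/(8\sqrt{dN_0})$. The two Bernoulli laws have divergence at most $32\delta^2$. With the other pairs fixed, the two laws of the history thus have divergence at most $32\delta^2dN_0=1/2$.

By Pinsker's inequality, the worse member is played with probability at least $1/4$ in each round. Each pair contributes regret at least

$$N_0\cdot2d\delta/4=\sqrt{dN_0}/16.\tag{6}$$

The total is $\Omega(\sqrt{mT})$, and the rule is oblivious. This proves the theorem when $\kappa'<2^{33}$. From now on, assume $\kappa'\ge2^{33}$.

**Step 1: Parameters.** Set

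$$k=\lfloor2^{-18}\kappa'\rfloor,\qquad a=\min\{\lfloor A/2\rfloor,\lfloor2^{-14}k\rfloor\},$$

and let $b$ be the largest power of two with $4kb\le d$. Then $k\ge2^{15}$, $a\ge\min\{A/3,2^{-15}k\}$ and $b>d/(8k)$. Consequently

$$ab\ge\min\{Ad/(24k),\ 2^{-18}d\}\ge k.\tag{7}$$

Also set

$$q=\lfloor T/(nk)\rfloor\ge1,\quad N=4kq,\quad \tau=(a+1)q,\quad G=\lfloor n/(8a)\rfloor\ge1.$$

These choices give

$$2d\le 2T/n\le N\le4T/n,\qquad T/32\le Gk\tau\le T/4.\tag{8}$$

**Step 2: The graph.** Let $H$ be a $b\times b$ Hadamard matrix, so $H_{hi}=\pm1$ and $H/\sqrt b$ is orthogonal. Use $4kb$ targets, labelled $(j,i,x,y)\in[k]\times[b]\times\{\pm1\}^2$. There are three kinds of sources.

- For $j\in[k]$ and $s=\pm1$, the *sign mask* $(j,s)$ surely covers all targets $(j,i,-s,y)$.
- For $h\le\min\{b,k\}$, the *row mask* $h$ surely covers all targets $(j,i,x,-H_{hi})$.
- There are $G$ groups of $4a$ *probes*. Probe $u$ covers $(j,i,x,y)$ with probability $\Phi(xy\theta_{uji}/2)$, where $\Phi$ is the standard normal distribution function.

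All other edges have mean zero. We have used at most $3k+n/2\le n$ sources.

Under the prior, the $\theta_{uji}$ are independent normal variables with mean $0$ and variance $1/N$. The same is then true of the *coefficients*

$$\eta_{ujh}=b^{-1/2}\sum_iH_{hi}\theta_{uji}.$$

For $\sigma\in\{\pm1\}^k$, let $S(u,h,\sigma)$ consist of probe $u$, row mask $h$, and the sign masks $(j,\sigma_j)$ for $j\in[k]$. Its size is $k+2\le K$. Of the four targets with given $(j,i)$, its masks leave only $(j,i,\sigma_j,H_{hi})$ uncovered.

Put $\phi=1/(2\sqrt{2\pi})$. Since $|\Phi(z/2)-1/2-\phi z|\le\phi|z|^3/24$ for all $z$,

$$\Big|r(S(u,h,\sigma))-\tfrac72kb-\phi\sqrt b\sum_j\sigma_j\eta_{ujh}\Big|\le\frac\phi{24}\sum_{j,i}|\theta_{uji}|^3.\tag{9}$$

**Step 3: Gaussian embedding.** The outcome of a probe edge has the law of $\mathbb I\{W>0\}$, where $W$ is normal with mean $xy\theta_{uji}/2$ and variance $1$. After each observation, the rule draws $W$ from its conditional law given that outcome and $\theta$. This uses only information available to the rule. Given $\theta$, the joint law is the same as if independent variables $W$ had been drawn first.

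For one selection of $u$ and one pair $(j,i)$, put $Y=\frac12\sum_{x,y}xyW_{xy}$. This is normal with mean $\theta_{uji}$ and variance $1$. As a function of $\theta_{uji}$, the likelihood of the four variables $W_{xy}$ is proportional to $\exp(\theta_{uji}Y-\theta_{uji}^2/2)$.

Now rotate by $H/\sqrt b$. Each selection of $u$ amounts to one observation of every coefficient $\eta_{ujh}$, with independent standard normal noise. Let $\bar\eta_{ujh}$ be the sum of these observations so far divided by $N+N_u$, and put $\epsilon_u^2=1/(N+N_u)$.

**Step 4: The rule.** There are $k\le Q$ stages. In each stage, every group in turn has one *phase* of $\tau$ rounds. Leftover rounds are appended to the last stage and offer a single action.

Each probe has a pointer $h_u$, initially $1$. A probe is *live* if $h_u\le b$ and $N_u\le N$. Before any phase of a group, its pointers have advanced fewer than $k$ times in total. Hence $h_u\le k$, and by (7) fewer than $a$ of its probes have $h_u>b$. The group has $k\tau\le aN/2$ rounds in total, so fewer than $a$ of its probes have $N_u>N$. At least $2a$ probes are therefore live.

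A phase runs as follows.

1. Let $O$ be the first $2a$ live probes of the group, and draw $J\in O$ uniformly.
2. Set $\sigma_{Jj}=\operatorname{sign}(\eta_{Jjh_J}-\bar\eta_{Jjh_J})$ for all $j$. For each $u\in O\setminus\{J\}$, draw $\sigma_u$ independently and uniformly from $\{\pm1\}^k$.
3. Offer the $2a\le A$ actions $S(u,h_u,\sigma_u)$, $u\in O$, for $\tau$ rounds.
4. Increase $h_J$ by one.

A group's list depends only on $\theta$, on private randomness, and on that group's history in earlier stages. All lists of a stage can thus be drawn at its start. For each fixed $\theta$, this is a valid $Q$-stage rule.

**Step 5: The posterior.** Fix a phase. Let $\mathcal H$ consist of the lists, actions, variables $W$ and indices $J$ of all earlier phases. From here on, pointers and estimates refer to the start of the fixed phase.

As a function of $\eta$, the likelihood of $\mathcal H$ is proportional to a product of Gaussian observation factors and sign indicators. Each factor involves a single coefficient. Each sign indicator involves a coefficient $\eta_{ujh}$ with $h<h_u$.

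Given $\mathcal H$, the coefficients are therefore independent, and $\eta_{ujh_u}$ is normal with mean $\bar\eta_{ujh_u}$ and variance $\epsilon_u^2$. For $u\in O$,

$$1/(2N)\le\epsilon_u^2\le1/N.$$

In particular, $\sigma=(\sigma_u)_{u\in O}$ is uniform given $(\mathcal H,J)$. It follows that $J$ is uniform on $O$ given $(\mathcal H,\sigma)$.

**Step 6: The learner often misses $J$.** Condition on $(\mathcal H,\sigma)$. Define a reference law $\mathbb P_0$ by drawing $\eta$ from its law given $\mathcal H$ alone and running the phase with the given list. The true law $\mathbb P_u$ given $J=u$ is $\mathbb P_0$ conditioned on the event

$$\{\sigma_{uj}(\eta_{ujh_u}-\bar\eta_{ujh_u})>0\text{ for all }j\},$$

which has $\mathbb P_0$-probability $2^{-k}$.

Let $B_u$ be the event that $u$ is selected more than $q$ times in the phase. In the stack representation, $B_u$ is determined by the first $q$ new samples $W$ of $u$ and the new stacks of the other probes. Call these data $\mathcal D_u$.

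Under $\mathbb P_0$ and given $\mathcal D_u$, the coefficients $\eta_{ujh_u}$, $j\in[k]$, are independent normal variables. Denote their means by $\bar\eta_j'$. Their common variance is $\epsilon'^2=(\epsilon_u^{-2}+q)^{-1}$. By Bayes' rule, the likelihood ratio on $\mathcal D_u$ is

$$\frac{d\mathbb P_u}{d\mathbb P_0}=\prod_{j=1}^k2\Phi(z_j),\qquad z_j=\frac{\sigma_{uj}(\bar\eta_j'-\bar\eta_{ujh_u})}{\epsilon'}.$$

Under $\mathbb P_0$, each $z_j$ has mean zero and variance $(\epsilon_u^2-\epsilon'^2)/\epsilon'^2=q\epsilon_u^2$.

For a standard normal $Z$, Jensen's inequality gives

$$2\Phi(z)=e^{-z^2/2}\,\mathbb Ee^{z|Z|}\ge e^{-z^2/2+z\mathbb E|Z|}.$$

On $\mathcal D_u$ we thus have $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le kq\epsilon_u^2/2\le1/8$. Pinsker's inequality yields $\mathbb P_u(B_u)\le\mathbb P_0(B_u)+1/4$.

Since $\tau=(a+1)q$, at most $a$ of the $2a$ events $B_u$ can occur together. Averaging over $u$ gives $\Pr[B_J]\le3/4$. Let $I_t$ be the probe played in round $t$. As $\tau-q\ge\tau/2$,

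$$\mathbb E\sum_{t\in\text{phase}}\mathbb I\{I_t\ne J\}\ge\tau/8.\tag{10}$$

**Step 7: Missing $J$ is costly.** For $u\in O$, let $F_u=\sum_j\sigma_{uj}\eta_{ujh_u}$. By Step 5, $\mathbb E[F_u\mid\mathcal H,J]=0$ for $u\ne J$, while

$$\mathbb E[F_J\mid\mathcal H,J]=k\epsilon_J\sqrt{2/\pi}\ge k/\sqrt{\pi N}.$$

Put $\Xi=\max_{u\in O}|F_u-\mathbb E[F_u\mid\mathcal H,J]|$. Then

$$F_J-F_{I_t}\ge\frac{k}{\sqrt{\pi N}}\,\mathbb I\{I_t\ne J\}-2\Xi.\tag{11}$$

Given $(\mathcal H,J)$, the $k$ terms of each $F_u$ are independent. Bounding the maximum by a sum, and variances by second moments, gives

$$\mathbb E\Xi^2\le\mathbb E\sum_{u\in O}\sum_j\eta_{ujh_u}^2\le2a\,\mathbb E\max_{u,h}\sum_j\eta_{ujh}^2.$$

The last maximum is over the probes of the group and $h\le\min\{b,k\}$. These are at most $4ak\le k^2$ fixed pairs. Under the prior, each $N\sum_j\eta_{ujh}^2$ is a $\chi_k^2$ variable, and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. By Jensen's inequality, their expected maximum is at most $4\ln(k^22^{k/2})\le2k$. Hence

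$$\mathbb E\Xi\le2\sqrt{ak/N}.\tag{12}$$

For the remainder in (9), use $\mathbb E|Z|^3\le2$ and $\mathbb EZ^6=15$. The expected maximum of $4a$ identically distributed variables is at most their mean plus $\sqrt{4a}$ standard deviations. Over the probes of the group, this gives

$$\mathbb E\max_u\sum_{j,i}|\theta_{uji}|^3\le N^{-3/2}\big(2kb+\sqrt{60akb}\big)\le3kbN^{-3/2}.\tag{13}$$

**Step 8: Summation.** Compare the learner with the action that contains $J$. By (9)–(13), the expected regret of the phase is at least

$$\tau\phi k\sqrt{\frac bN}\left(\frac1{8\sqrt\pi}-4\sqrt{\frac ak}-\frac{\sqrt b}{4N}\right)\ge\frac{\tau\phi k}{32}\sqrt{\frac bN}.$$

Here we used $a/k\le2^{-14}$ and $\sqrt b/(4N)\le1/(8\sqrt d)\le2^{-8}$.

Sum over the $Gk$ phases, and apply (8) and $b>d/(8k)$. The regret averaged over $\theta$ is at least

$$\frac{\phi T}{1024}\sqrt{\frac{kd}{8}\cdot\frac{n}{4T}}=\Omega(\sqrt{\kappa'mT}).$$

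Some fixed $\theta$ attains at least this average. ∎

### D. Proof of Lemma 2

Write $\omega=\omega(S)$ and fix a target $v$. The sum $\sum_{u\in S}\hat\mu_{uv}\prod_{u'\in S\setminus\{u\}}(1-\hat\mu_{u'v})$ is the probability of exactly one success among independent trials, so it is at most $1$. Since the entries of $g_u(S)$ lie in $[0,1]$,

$$\sum_{u\in S}\nu_{uv}\,g_u(S)_v^2\le1+\omega\le2.$$

Summing over $v$ proves the first claim.

For the second claim, put $\delta_u=\mu_{uv}-\hat\mu_{uv}$ and $\Sigma=\sum_{u\in S}\hat\mu_{uv}$. By (4) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{u\in S}|\delta_u|\Big)^2\le16(\Sigma+\omega)\omega.$$

Consider the point $z\hat\mu+(1-z)\mu$ for $z\in[0,1]$. Each nonzero second derivative of $p_v(S;\cdot)$ there is, up to sign, the product of the failure probabilities of all but two sources. Its absolute value is therefore at most $\min\{1,e^{2-z\Sigma}\}$.

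By Taylor's formula, the error of the first-order expansion at $\hat\mu$ is at most

$$16\omega\int_0^1\big(z\Sigma e^{2-z\Sigma}+z\omega\big)\,dz\le16\omega\,(e+1/2)\le52\omega.$$

Multiply by $\bar w_{t,v}\le1$ and sum over $v$. This proves the claim for the unclipped prediction. Clipping cannot increase the error, because $\bar r_t(S)\in[0,d]$. ∎

### E. Proof of Lemma 3

Fix $u$ and $M$. For $j\ge M$, let $\mathcal C_j$ be the set defined by the constraints (2) of those selections $s$ in this epoch for which $s+\tau-1\le j$. For large $j$, this may use stack entries that arrive after the epoch or are never observed.

The sets $\mathcal C_j$ are closed, convex and decreasing in $j$. On $\mathcal N_1$ they all contain $\mu_u$. Let $x_j$ be the projection of $\hat\mu_u$ onto $\mathcal C_j$ in $\|\cdot\|_{u,*}$, and put $\Psi_j=\|x_j-\hat\mu_u\|_{u,*}^2$. The algorithm uses $\tilde\mu_u=x_{s-1}$ at selection $s$.

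By (4) and (5), for $j\le j'$,

$$\|\mu_u-x_j\|_{u,*}^2+\Psi_j\le\frac{16d\ell}M,\qquad\|x_{j'}-x_j\|_{u,*}^2\le\Psi_{j'}-\Psi_j.\tag{14}$$

**1) When $M<\lambda$,** take $\xi_{u,s}=0$. Lemma 2 gives $\|g_{u,s}\|_u\le\sqrt{2d}$. By (14), the error is at most

$$\sqrt{2d}\cdot4\sqrt{d\ell/M}\le6d\sqrt\lambda\,\ell/M.$$

**2) When $M\ge\lambda$,** we have $M/\lambda\le\tau\le2M/\lambda$. Take $\xi_{u,s}=\|x_{s+\tau-1}-x_{s-1}\|_{u,*}$. Both $x_{s+\tau-1}$ and $\mu_u$ satisfy the audit of selection $s$, so

$$|\langle g_{u,s},x_{s-1}-\mu_u\rangle|\le\|g_{u,s}\|_u\big(\xi_{u,s}+6\sqrt{\ell/\tau}\big)+2\ell/\tau.$$

This implies the claimed inequality, since $1/\tau\le\lambda/M$ and $2\lambda\le6d\sqrt\lambda$.

Finally, each increment of the nondecreasing sequence $\Psi$ is counted at most $\tau$ times in the sum below. Thus (14) yields

$$\sum_s\xi_{u,s}^2\le\sum_s(\Psi_{s+\tau-1}-\Psi_{s-1})\le\tau\cdot\frac{16d\ell}M\le\frac{32d\ell}\lambda.\qquad∎$$

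### F. Proof of Theorem 2

**Forced rounds and bonuses.** Each source has at most $1+\log_2T\le\ell$ epochs, and epoch $M$ contains at most $M$ selections. The finite values of $\omega(S_t)$ therefore sum to at most $n\ell^2$. The value $\infty$ occurs at most $n$ times. Hence forced rounds cost at most $2m\ell^2$.

Below, sums over $t$ range over the other rounds. By (3) and the Cauchy–Schwarz inequality,

$$\sum_t\rho_t(S_t)\le9\ell\sqrt{\lambda mT}+60\sqrt\lambda\,m\ell^2.\tag{15}$$

Let $S_t^*$ maximize $r$ over $\mathcal S_t$. On $\mathcal N_0$,

$$r(S_t^*)-r(S_t)\le\bar r_t(S_t^*)-\bar r_t(S_t)+D_t.$$

Failure of the good events contributes $O(1)$ to the regret. By Lemma 1, it remains to bound $\mathbb E\sum_t(\bar r_t(S_t^*)-\bar r_t(S_t))$.

**1) When $A\ge d$,** we have $\lambda=d$. On $\mathcal N_1$, Lemma 2 and (14) show that every eligible action satisfies

$$|\hat r_t(S)-\bar r_t(S)|\le4\sqrt2\,d\sqrt{\omega(S)}+52d\,\omega(S)\le\rho_t(S).$$

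Since $S_t$ maximizes $U_t$, we get $\bar r_t(S_t^*)-\bar r_t(S_t)\le2\rho_t(S_t)$. Now apply (15).

**2) When $A<d$,** we have $\lambda^2=Ad$. Define the excess error

$$\zeta_t(S)=\big(|\hat r_t(S)-\bar r_t(S)|-\rho_t(S)\big)^+\le d.$$

On $\mathcal N_1$, Lemmas 2 and 3 and the Cauchy–Schwarz inequality give

$$\zeta_t(S_t)\le\sum_{u\in S_t}\|g_{u,s}\|_u\,\xi_{u,s}\le\Big(2d\sum_{u\in S_t}\xi_{u,s}^2\Big)^{1/2},$$

where $s$ is the current selection number of $u$. Summing over sources and epochs, and adding the contribution of $\neg\mathcal N_1$, we obtain

$$\mathbb E\sum_t\zeta_t(S_t)^2\le\frac{64nd^2\ell^2}\lambda+\frac{d^2}T\le\frac{65nd^2\ell^2}\lambda.\tag{16}$$

We now adapt the argument of [7]. Fix a round, and let $\pi$ be the sampling distribution. Every eligible $S$, including $\hat S$, has $\pi(S)\ge1/(A+\gamma\Gamma(S))$. Also $\mathbb E_\pi\Gamma\le(A-1)/\gamma$. By the definition of $\zeta_t$,

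$$\bar r_t(S_t^*)-\bar r_t(S)\le\zeta_t(S_t^*)-\Gamma(S_t^*)+\Gamma(S)+2\rho_t(S)+\zeta_t(S).$$

The arithmetic-geometric mean inequality gives $\zeta_t(S)\le\frac\gamma4\zeta_t(S)^2+\frac1\gamma$. It also gives

$$\zeta_t(S_t^*)\le\frac\gamma4\pi(S_t^*)\zeta_t(S_t^*)^2+\frac1{\gamma\pi(S_t^*)}\le\frac\gamma4\mathbb E_\pi\zeta_t^2+\frac A\gamma+\Gamma(S_t^*).$$

Consequently,

$$\bar r_t(S_t^*)-\mathbb E_\pi\bar r_t\le2\,\mathbb E_\pi\rho_t+\frac{2A}\gamma+\frac\gamma2\,\mathbb E_\pi\zeta_t^2.$$

Sum over $t$ and take expectations. The first term is bounded by (15). By (16) and the choice of $\gamma$, the other two contribute at most

$$35\,d\ell\sqrt{AnT/\lambda}=35\,\ell\sqrt{\lambda mT}.\qquad∎$$

### G. Proof of Proposition 1

Consider a run of $T'$ rounds without a restart. All actions offered in the run belong to a fixed family of size at most $e^\Lambda$. In part 1, this is the family of all actions. In part 2, it is the family of actions offered in the stage, after conditioning on the earlier history and on the lists fixed at the start of the stage. Put $\beta=\Lambda+\ell$.

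Fix an action $S$ in this family and a value $N\le T$ of $N(S)$, and write $p_v=p_v(S;\mu)$. In the stack representation, the variables $N\hat p_v(S)$ are independent binomials with parameters $(N,p_v)$. Hoeffding's inequality gives

$$\Big|\sum_vw_v(\hat p_v-p_v)\Big|\le\sqrt{d\beta/N}\tag{17}$$

except with probability $2e^{-2\beta}$.

Moreover, $\mathbb Ee^{N(\hat p_v-2p_v)^+}\le1+e^{Np_v(e-3)}\le2$. Markov's inequality then gives

$$\sum_v(\hat p_v-2p_v)^+\le(d+\beta)/N\tag{18}$$

except with probability $e^{-\beta}$. By a union bound, (17) and (18) hold for all $S$ and $N$ except with probability $3Te^{-\ell}$. These failures and $\neg\mathcal N_0$ contribute $O(1)$ to the total regret.

Otherwise, the index of every eligible action is at least its reward. The left side of (18) is also at most $d$. With $N=N(S_t)\ge1$, the regret of round $t$ is therefore at most

$$2\sqrt{\frac{d\beta}N}+2D_t+\min\Big\{d,\frac{d+\beta}N\Big\}\le3\sqrt{\frac{d\beta}N}+\frac dN+2D_t.$$

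Charge each round to a least-sampled source $u\in S_t$. Each pair $(u,N)$ is charged at most once, and a round with $N=0$ costs at most $d$. Apart from the terms $2D_t$, the run thus costs at most

$$6\sqrt{\beta mT'}+m(2+\ln T).$$

Part 1 follows with $T'=T$. For part 2, sum over the stages and use the Cauchy–Schwarz inequality. Lemma 1 bounds the terms $D_t$ over the whole horizon. ∎

### H. Proof of Corollary 1

For the upper bounds, use whichever of Theorem 2 and Proposition 1 is best for the known parameters. The additive terms are absorbed because $m\le\sqrt{mT}$, and because $Qm\le\sqrt{QmT}$ when $T\ge mQ$.

The instances of Theorem 1 are valid under both feedback models. This gives the first term of each lower bound, taking $Q=T$ in the adaptive case.

It remains to prove a bound of $\Omega(d\sqrt T)$ under probabilistic feedback. For $d=1$ it follows from Theorem 1. For $d\ge2$, let two sources surely cover disjoint sets of $\lfloor d/2\rfloor$ targets, and always offer these two singleton actions. Make all node outcomes within each set equal to a single Bernoulli variable. This is a two-armed Bernoulli bandit with rewards multiplied by $\lfloor d/2\rfloor$. The argument for (6), with one target and $N_0=T$, gives regret at least $\lfloor d/2\rfloor\sqrt T/16$. ∎
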